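# Lower Bounds for Minimization of Quasi M♮-convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to minimize a semi-strictly quasi M♮-convex function whose effective domain is the whole box $\{0,\dots,L\}^n$. For all large $n$ and every $L\ge1$, randomized algorithms need $\Omega(n^2\log(L+1)/\log n)$ evaluations, while $O(n^2\log(L+1))$ suffice. If $P$ evaluations are allowed per round, where $n^4\le P\le 2^{cn}$ for a small constant $c$, the optimal number of rounds is $\Theta(n\log(L+1)/\log P)$. Both lower bounds come from an extension theorem that hides an arbitrary function of the class behind an unrelated M♮-convex function. For $L=1$ and deterministic algorithms, we remove the factor $\log n$: at least $\lfloor n^2/4\rfloor$ evaluations are needed, even for M♮-convex functions.

## 1 Introduction

This paper concerns the cost of minimizing semi-strictly quasi M♮-convex functions [7, 13, 14], which form an ordinal counterpart of the M♮-convex functions of discrete convex analysis. Their negatives appear in economics as ordinally concave functions [9].

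Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and put $\chi_0=0$. For $z\in\mathbb Z^n$ we write $z(N)=\sum_{i}z(i)$, and $\mathrm{supp}^+(z)$ and $\mathrm{supp}^-(z)$ for the sets of indices where $z$ is positive and negative. A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$, with $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$, is *semi-strictly quasi M♮-convex* if it has the following property.

> **(SSQM♮)** For all $x,y\in\mathrm{dom}\,f$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)\cup\{0\}$ such that, of the two differences
> $$f(x-\chi_i+\chi_j)-f(x),\qquad f(y+\chi_i-\chi_j)-f(y),$$
> at least one is negative or both are zero.

M♮-convexity is the stronger requirement that $j$ can be chosen to make the sum of these differences nonpositive.

Murota and Shioura [14] showed that the local optimality criterion and a weak minimizer cut property remain valid under (SSQM♮), while the geodesic and proximity properties do not. They deduced that a minimizer can be found in $O(n^4(\log L)^2)$ time when $\mathrm{dom}\,f$ is an M♮-convex set of $L_\infty$-diameter $L$ and a vector in it is given [14, Corollary 2.11].

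Our aim is to find out how far this bound can be lowered. We take the simplest M♮-convex domain and put
$$\mathcal F(n,L)=\{f\mid f\text{ satisfies (SSQM}^\natural),\ \mathrm{dom}\,f=\{0,\dots,L\}^n\}.$$
For large $n$ we obtain the following results.

- The number of evaluations needed on $\mathcal F(n,L)$ lies between $\Omega(n^2\log(L+1)/\log n)$ and $O(n^2\log(L+1))$, with or without randomization.
- With $P$ evaluations per round, where $n^4\le P\le2^{cn}$, the number of rounds needed is $\Theta(n\log(L+1)/\log P)$.
- On $\{0,1\}^n$, deterministic algorithms need $\Theta(n^2)$ evaluations, already for M♮-convex functions.

In particular, the bound of [14] cannot be replaced by $n^{2-\alpha}(\log(L+1))^{O(1)}$ for any $\alpha>0$.

We know of no earlier lower bound of order $n^{1+\alpha}$ for these classes on a known domain. If the domain is unknown, a bound $\Omega(n^2)$ follows by hiding a two-point domain $\{x,x-\chi_i+\chi_j\}$, but that bound does not grow with $L$. The closest results concern continuous convex functions given by exact values. There Kerger [11] proved a deterministic lower bound $\Omega(n^2/\log n)$, and Zhang, Zhang, Qi, and Lin [21] proved a randomized one. Their hard instances are maxima of linear functions on a Euclidean ball and are subject to no exchange axiom.

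Like [11] and [21], respectively, we analyze exact observations through volumes of affine sections and through the posterior mean. Hiding a minimizer behind nested layers is familiar from parallel convex and submodular minimization [15, 1, 5]. The new ingredient is a way to nest independent layers under (SSQM♮).

## 2 Bounds on Minimization of Quasi M♮-convex Functions

An algorithm knows $n$ and $L$ and obtains exact real values of $f$ from an oracle. Its choices may be arbitrary Borel functions of its random seed and the previous answers. All logarithms are natural unless a base is shown.

An *interval* is a set $[\ell,u]=\{x\in\mathbb Z^n\mid \ell\le x\le u\}$. Restriction to an interval preserves (SSQM♮), since the exchanged vectors lie coordinatewise between $x$ and $y$. Our upper bounds use the following known facts.

**Theorem 2.1** ([14, Theorems 2.3, 2.9, and 3.1]). *Let $f$ satisfy (SSQM♮) and have a minimizer, and let $x\in\mathrm{dom}\,f$.*

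*(i) If $f(x-\chi_i+\chi_j)\ge f(x)$ for all $i,j\in N\cup\{0\}$, then $x$ is a minimizer. Otherwise, for a pair $(i,j)$ minimizing $f(x-\chi_i+\chi_j)$, some minimizer $x^*$ satisfies $x^*(i)<x(i)$ if $i\neq0$ and $x^*(j)>x(j)$ if $j\ne0$.*

*(ii) If $j\in N$ minimizes $f(x+\chi_j)$ over $N\cup\{0\}$, then some minimizer has $x^*(j)>x(j)$.*

*(iii) If $i\in N$ minimizes $f(x-\chi_i)$ over $N\cup\{0\}$, then some minimizer has $x^*(i)<x(i)$.*

### 2.1 Extension Property

We begin with the construction behind the randomized lower bounds. Let $B=[\ell,u]$ be an interval, $\theta\ge0$ a real number, and $K$ an integer. Let $g(x)=\sum_jg_j(x(j))$ be a separable function on $B$ whose increments
$$\Delta_j(t)=g_j(t+1)-g_j(t)\qquad(\ell(j)\le t<u(j))$$
are nondecreasing in $t$ and satisfy $|\Delta_j(t)|<1$. Define a nonempty interval $B'=[\ell',u']\subseteq B$ by
$$\ell'(j)=\ell(j)+|\{t\mid\Delta_j(t)<-\theta\}|,\qquad u'(j)=u(j)-|\{t\mid\Delta_j(t)>\theta\}|.$$
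We call $x\in B$ *deficient* if $x(j)<\ell'(j)$ for some $j$, and *excessive* if $x(j)>u'(j)$ for some $j$. On $B\setminus B'$ put
$$\varphi(x)=g(x)+\begin{cases}K-x(N)&(x\text{ is deficient only}),\\ x(N)-K&(x\text{ is excessive only}),\\ |x(N)-K|&(x\text{ is both}).\end{cases}\tag{2.1}$$

**Theorem 2.2.** *Let $h$ be any function satisfying (SSQM♮) with $\mathrm{dom}\,h=B'$, all of whose finite values are smaller than all values of $\varphi$. Then the function $f$ equal to $h$ on $B'$, to $\varphi$ on $B\setminus B'$, and to $+\infty$ elsewhere satisfies (SSQM♮).*

The proof is in Section 3.1. The theorem imposes no relation between the increments of $h$ and those of $g$.

**Example 2.3.** Let $B=\{0,1\}^n$, $K=\lfloor n/2\rfloor$, and $\theta=\frac12-\varepsilon$ with $\varepsilon>0$ small. Let $g(x)=\langle\xi,x\rangle$, where $\xi$ is uniform on $[-\frac12,\frac12]^n$. Then $B'$ is a face of the cube with $2\varepsilon n$ fixed coordinates on average.

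A given $x$ with $x(N)\le K$ is deficient with probability at least $1-(1-\varepsilon)^{n/2}$. A given $x$ with $x(N)>K$ is excessive with at least the same probability. In these cases $f(x)$ equals the M♮-convex function $\langle\xi,x\rangle+|x(N)-K|$ at $x$, and so reveals nothing about $h$. Thus $h$ can be hidden at the price of $O(\log n)$ coordinates. ∎

### 2.2 Number of Function Evaluations

For M♮-convex functions, the domain reduction method [18] takes $O(n^4(\log L)^2)$ time, and scaling methods [19, 20] reduce this to $O(n^3\log L)$. Scaling relies on proximity, which fails under (SSQM♮). On a box, however, domain reduction becomes a simple bisection.

**Algorithm** BISECTION

**Step 0:** Set $\ell:=(0,\dots,0)$ and $u:=(L,\dots,L)$.

**Step 1:** If $\ell=u$, output $\ell$ and stop. Otherwise set $w:=\lfloor(\ell+u)/2\rfloor$, and find $j\in N$ with $\ell(j)<u(j)$ that minimizes $f(w+\chi_j)$. Set $x:=w+\chi_j$.

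**Step 2:** If $f(x)\le f(w)$, set $\ell(j):=x(j)$ and go to Step 1.

**Step 3:** Find $i\in N$ with $x-\chi_i\in[\ell,u]$ that minimizes $f(x-\chi_i)$. Set $u(i):=x(i)-1$ and go to Step 1.

**Corollary 2.4.** *BISECTION minimizes every $f\in\mathcal F(n,L)$ with at most $2n^2\lceil\log_2(L+1)\rceil$ evaluations.*

*Proof.* Apply Theorem 2.1 to the restriction of $f$ to $[\ell,u]$. Step 2 retains a minimizer by (ii) at $w$. Step 3 retains one by (iii) at $x$, because $f(x-\chi_j)<f(x)$. An iteration uses at most $2n$ evaluations and replaces a side with $p\ge2$ points by one with at most $\lceil p/2\rceil$ points. ∎

Our main result is that no algorithm improves on this by more than a factor $O(\log n)$.

**Theorem 2.5.** *There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $L\ge1$. For every randomized algorithm making at most*
$$c\,\frac{n^2\log(L+1)}{\log n}$$
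*evaluations, there is $f\in\mathcal F(n,L)$ on which it outputs a minimizer with probability at most $1/10$.*

This is proved in Sections 3.2 and 3.3.

### 2.3 Number of Parallel Rounds

BISECTION runs in $O(n\log(L+1))$ rounds of at most $n+1$ simultaneous evaluations. Any polynomial number of evaluations per round saves at most a factor $O(\log n)$, and here we can determine the exact order.

**Theorem 2.6.** *There are constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $L\ge1$, and $n^4\le P\le2^{cn}$. Consider algorithms that make at most $P$ evaluations per round.*

*(i) A deterministic algorithm minimizes every $f\in\mathcal F(n,L)$ within $\lceil8n\log(L+1)/\log P\rceil$ rounds.*

*(ii) For every randomized algorithm using at most $cn\log(L+1)/\log P$ rounds, there is $f\in\mathcal F(n,L)$ on which it outputs a minimizer with probability at most $1/10$.*

The proof is in Section 3.4.

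### 2.4 Deterministic Algorithms for Set Functions

We identify $\{0,1\}^n$ with $2^N$. The negatives of M♮-convex functions on this domain are the gross substitutes valuations (with monotonicity not required). The greedy algorithm maximizes them with $O(n^2)$ evaluations; see [16]. This order is optimal among deterministic algorithms.

**Theorem 2.7.** *Let $n\ge2$. A deterministic algorithm that minimizes every M♮-convex function with effective domain $\{0,1\}^n$ makes at least $\lfloor n^2/4\rfloor$ evaluations on the function $f_0(X)=(|X|-\lfloor n/2\rfloor)^2$.*

The proof, in Section 3.5, does not use Theorem 2.2. It shows that even certifying a given minimizer of $f_0$ takes this many further values. Hence the quadratic size of the optimality test in Theorem 2.1 (i) cannot be reduced by testing more distant vectors.

## 3 Proofs

### 3.1 Extension Property

*Proof of Theorem 2.2.* Monotonicity of the increments gives
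$$t<\ell'(j)\iff\Delta_j(t)<-\theta,\qquad t\ge u'(j)\iff\Delta_j(t)>\theta .$$
We first establish three facts about a vector $x\in B\setminus B'$.

**(a)** *Let $x'=x-\chi_i+\chi_j\in B$ with distinct $i,j\in N$. If $g(x')<g(x)$, then $f(x')<f(x)$. If $g(x')=g(x)$, then $f(x')=f(x)$.*

Suppose $g(x')\le g(x)$, that is, $\Delta_j(x(j))\le\Delta_i(x(i)-1)$. If $x$ is not deficient, then $\Delta_i(x(i)-1)\ge\Delta_j(x(j))\ge-\theta$, so $x'$ is not deficient. If $x$ is not excessive, then $\Delta_j(x(j))\le\Delta_i(x(i)-1)\le\theta$, so $x'$ is not excessive. These two implications hold for every $x\in B$.

Since $x'(N)=x(N)$, either $x'\in B'$ or the second term of (2.1) does not increase. This proves the first assertion. If $g(x')=g(x)$, the implications also apply to the reverse move. Then $x$ and $x'$ fall under the same case of (2.1), which proves the second.

**(b)** *Let $x$ be excessive and $x'=x-\chi_i\in B$ with $i\in N$. If $x(N)>K$ or $x'$ is not deficient, then $f(x')<f(x)$.*

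This is clear if $x'\in B'$. Otherwise either assumption gives the first inequality in
$$f(x')\le g(x')+x'(N)-K<g(x)+x(N)-K\le f(x),$$
and the second follows from $|\Delta_i|<1$.

**(c)** *Let $x$ be deficient and $x'=x+\chi_i\in B$ with $i\in N$. If $x(N)<K$ or $x'$ is not excessive, then $f(x')<f(x)$.*

The proof is symmetric to that of (b).

Now let $x,y\in B$ and $i\in\mathrm{supp}^+(x-y)$.

*Case 1: $x,y\in B'$.* The axiom for $h$ applies.

*Case 2: $x\notin B'$ and $y\in B'$.* Here $x(i)-1\ge\ell'(i)$, so $\Delta_i(x(i)-1)\ge-\theta$. If $x(j)<\ell'(j)$ for some $j$, then $j\in\mathrm{supp}^-(x-y)$ and $\Delta_j(x(j))<-\theta$. Thus $f(x-\chi_i+\chi_j)<f(x)$ by (a). If there is no such $j$, then $x$ is excessive and $x-\chi_i$ is not deficient, so (b) gives the axiom with $j=0$.

*Case 3: $x\in B'$ and $y\notin B'$.* Here $\Delta_i(y(i))\le\theta$. If $y(j)>u'(j)$ for some $j$, then $j\in\mathrm{supp}^-(x-y)$, and (a) gives $f(y+\chi_i-\chi_j)<f(y)$. Otherwise (c) gives $f(y+\chi_i)<f(y)$.

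*Case 4: $x,y\notin B'$.* Suppose first that there is $j\in\mathrm{supp}^-(x-y)$. Separable convexity gives
$$g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j)\le g(x)+g(y).$$
So one of the two exchanges decreases $g$, or both preserve it, and (a) transfers this to $f$.

It remains to treat $x\ge y$, where we take $j=0$. If $x$ is not excessive, then neither $y$ nor $y+\chi_i$ is excessive. Thus $y$ is deficient and (c) applies to it. Symmetrically, if $y$ is not deficient, (b) applies to $x$. Finally, suppose that $x$ is excessive and $y$ is deficient. Since $x(N)>y(N)$, we have $x(N)>K$ or $y(N)<K$, and again (b) or (c) applies. ∎

### 3.2 Random Hard Functions

Fix $0<\varepsilon\le1/2400$ and put
$$Q=[-\tfrac12,\tfrac12]^n\subseteq\mathbb R^n,\qquad s=\Big\lfloor\frac1{2400\varepsilon}\Big\rfloor,\qquad r=\lfloor\log_4L\rfloor+1 .$$
We shrink the box through levels $k=0,\dots,r-1$. Each level consists of $s$ random *stages* followed by a *closing step*. Level $k$ starts from a cube $C_k$ of side length $D=\lfloor L/4^k\rfloor\ge1$, with $C_0=\{0,\dots,L\}^n$. To describe a level, we translate $C_k$ to $\{0,\dots,D\}^n$ and put $d=\lfloor D/4\rfloor$.

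**Stages.** A stage receives an interval $B\subseteq C_k$ and a set $U\subseteq N$ of coordinates in which $B$ has the full side $[0,D]$. The first stage of the level receives $B=C_k$ and $U=N$. The stage draws a fresh uniform vector $\xi\in Q$ and uses the construction of Section 2.1 with
$$g(x)=\sum_{j\in U}\big(\xi(j)x(j)+\varepsilon\,\mathrm{dist}(x(j),[d,D-d])\big),\qquad\theta=\tfrac12-\varepsilon,\qquad K=\lfloor nD/2\rfloor .$$
For $j\in U$ the increments are
$$\Delta_j(t)=\begin{cases}\xi(j)-\varepsilon&(t<d),\\ \xi(j)&(d\le t<D-d),\\ \xi(j)+\varepsilon&(t\ge D-d).\end{cases}\tag{3.1}$$
The stage passes on the interval $B'$ and the set $U'=\{j\in U\mid|\xi(j)|\le\frac12-2\varepsilon\}$.

By (3.1), only sides with $j\in U\setminus U'$ can shrink. Such a side still contains $[D-d,D]$ if $\xi(j)<0$, and $[0,d]$ if $\xi(j)>0$. It is not changed by later stages of the level.

**Closing step.** After the $s$ stages, every side of the current interval $B$ therefore has length at least $d$. Let $C_{k+1}$ be the cube of side length $d$ at the lower corner of $B$. Use Section 2.1 with $\theta=0$, $K=0$, and $g$ equal to half the $L_1$-distance to $C_{k+1}$. Then $B'=C_{k+1}$.

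**The function.** The last cube $C_r$ consists of one vector $x^*$. The rest of the box is partitioned into $r(s+1)$ possibly empty shells $B\setminus B'$, each carrying a function $\varphi$ with $|\varphi|\le2nL$. Put $f(x^*)=0$, and put $f=\varphi+5nLp$ on the $p$th shell counted from the inside. Applying Theorem 2.2 from the inside out shows that $f\in\mathcal F(n,L)$. Its unique minimizer is $x^*$.

For each stage, its data $B,U,K$ and the values of $f$ outside $B$ are determined by the vectors $\xi$ of the earlier stages.

We say that $x$ *breaks* a stage if $x\in B$ and one of the following holds:

- $x(N)\le K$ and $x$ is not deficient;
- $x(N)>K$ and $x$ is not excessive.

Every vector of $B'$ breaks the stage. If $x\in B$ does not break it, then by (2.1),
$$f(x)=\sum_{j\in U}\xi(j)x(j)+(\text{a term determined by }x\text{ and the earlier stages}).\tag{3.2}$$

Call a stage *regular* if $|U|\ge11n/12$. A coordinate of $U$ leaves it with probability $4\varepsilon$ per stage, so $\mathbb E|N\setminus U|\le4\varepsilon sn\le n/600$. By Markov's inequality,
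$$\Pr[\text{a given stage is not regular}]\le1/50.\tag{3.3}$$

**Lemma 3.1.** *In a regular stage, each $x\in B$ determines a sign $\sigma\in\{+1,-1\}$ and a set $J\subseteq N$ with $|J|\ge n/4$, not depending on the vector $\xi$ of that stage, such that $x$ breaks the stage only if*
$$\sigma\xi(j)\le\tfrac12-\varepsilon\qquad(j\in J).\tag{3.4}$$

*Proof.* Suppose $x(N)\le K$. Since $D-d\ge3D/4$, at most $2n/3$ coordinates have $x(j)\ge D-d$. Hence $J=\{j\in U\mid x(j)<D-d\}$ has at least $n/3-n/12=n/4$ elements. If $\xi(j)<-\theta$ for some $j\in J$, then $\Delta_j(x(j))<-\theta$ by (3.1), and $x$ is deficient. So we may take $\sigma=-1$.

If $x(N)>K$, then $x(N)>nD/2$, and the same argument works with $J=\{j\in U\mid x(j)>d\}$ and $\sigma=+1$. ∎

### 3.3 Number of Function Evaluations

By (3.2), an evaluation yields only one linear measurement of $\xi$ until the stage is broken. The next lemma says that a small linear number of such measurements does not help to achieve (3.4). We prove it in the Appendix.

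**Lemma 3.2.** *Let $\delta=10^{-7}$. There is a constant $0<\gamma<1$ such that the following holds whenever $q=\lfloor\gamma n\rfloor\ge1$ and $0<\varepsilon<1$. Let $\xi$ be uniform on $Q$. A deterministic procedure observes $\langle a_1,\xi\rangle,\dots,\langle a_q,\xi\rangle$, choosing each $a_t$ adaptively from a finite set. It then names at most $q$ pairs $(J,\sigma)$ with $|J|\ge n/4$. The probability that some named pair satisfies (3.4) is at most*
$$\tfrac1{100}+e^{-\delta n}+q\,e^{-\varepsilon n/15}.$$

*Proof of Theorem 2.5.* Take $\varepsilon=30(\log n)/n$. For large $n$ we have $\varepsilon\le1/2400$, and the bound in Lemma 3.2 is at most $1/50$. By averaging over the seed, it suffices to bound the success probability of a deterministic algorithm on the random function of Section 3.2. Suppose it makes at most $T$ evaluations. Extend its run by letting it evaluate its output forever.

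Number the stages $1,\dots,M$, where $M=rs$, and let $\xi_m$ be the vector drawn in stage $m$. Let $\tau_m$ be the index of the first query that breaks stage $m$, or $\infty$ if there is none, and put $\tau_0=1$. A vector breaking a stage lies in the interval $B'$ of every earlier stage, so $\tau_0\le\tau_1\le\dots\le\tau_M$. Call stage $m$ *short* if $\tau_m<\tau_{m-1}+q<\infty$.

All queries before $\tau_{m-1}$ lie outside the interval $B$ of stage $m$. Hence $\xi_1,\dots,\xi_{m-1}$ determine $\tau_{m-1}$ and the run up to the choice of query number $\tau_{m-1}$. Condition on these vectors, and suppose that $\tau_{m-1}<\infty$ and that stage $m$ is regular. The vector $\xi_m$ is still uniform on $Q$.

Simulate $q$ queries, starting with query $\tau_{m-1}$. Answer queries outside $B$ correctly, and answer all queries in $B$ by formula (3.2). This takes at most $q$ adaptive linear measurements of $\xi_m$. The simulated queries agree with the true ones up to and including the first one that breaks the stage.

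Thus, if the stage is short, one of the $q$ simulated queries breaks it. By Lemmas 3.1 and 3.2, this has conditional probability at most $1/50$. Together with (3.3), each stage is short with probability at most $1/25$. By Markov's inequality, at least $M/2$ stages are short with probability at most $2/25$.

If the output is $x^*$, then $\tau_M\le T+1$. If in addition fewer than $M/2$ stages are short, then $\tau_M>1+qM/2$. An algorithm with $T\le qM/2$ therefore succeeds with probability at most $2/25<1/10$. Finally, $q=\Omega(n)$, $s=\Omega(n/\log n)$, and $r\ge\log_4(L+1)$. ∎

### 3.4 Number of Parallel Rounds

*Proof of Theorem 2.6 (i).* Intervals in $\mathbb Z^n$ have VC-dimension at most $2n$. The $\varepsilon$-net theorem [10, 3] therefore gives the following. For every interval $B$ and $0<\eta\le1/2$, there is a set $X\subseteq B$ of size $O(n\eta^{-1}\log\eta^{-1})$ meeting every subinterval with at least $\eta|B|$ points. Take $\eta=P^{-1/8}$. Since $n^3\le P^{3/4}$, we have $(n+1)^2|X|\le P$ for large $n$.

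We maintain an interval $B$ containing a minimizer. In one round, choose $X$ for $B$ and evaluate $f$ at all vectors $x-\chi_i+\chi_j\in B$ with $x\in X$ and $i,j\in N\cup\{0\}$.

Then, as long as the current interval contains some $x\in X$, apply Theorem 2.1 (i) at $x$ to the restriction of $f$ to that interval. This needs no new evaluation. It either identifies $x$ as a minimizer, or yields a subinterval that contains a minimizer and excludes $x$.

If no minimizer is identified, the final interval misses $X$ and so has fewer than $\eta|B|$ points. As the box has $(L+1)^n$ points, the stated number of rounds suffices. ∎

*Proof of Theorem 2.6 (ii).* Take $\varepsilon=8(\log P)/n$, which is at most $1/2400$ if $c$ is small. We follow the proof of Theorem 2.5. Now $\tau_m$ is the first round containing a query that breaks stage $m$, and a stage is short if $\tau_m=\tau_{m-1}<\infty$.

All queries of round $\tau_{m-1}$ are determined by $\xi_1,\dots,\xi_{m-1}$. By Lemma 3.1, a regular stage is short with conditional probability at most
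$$P(1-\varepsilon)^{n/4}\le1/P\le1/50 .$$
As before, an algorithm with at most $M/2$ rounds succeeds with probability at most $2/25$. Here $M=rs=\Omega(n\log(L+1)/\log P)$. ∎

### 3.5 Deterministic Algorithms for Set Functions

We use the local characterization of M♮-convexity [17]; see also [12, Section 3.1]. A function $f:2^N\to\mathbb R$ is M♮-convex if and only if, for every $X$ and distinct elements outside $X$,
$$f(X+i+j)+f(X)\ge f(X+i)+f(X+j),\tag{3.5}$$
$$f(X+i+j)+f(X+l)\ge\min\{f(X+i+l)+f(X+j),\ f(X+j+l)+f(X+i)\}.\tag{3.6}$$

Our examples come from valuations of minors, following Dress and Wenzel [6]; see [4, 8] for the version with flags. Let $\mathbb K$ be the algebraically closed field of complex Puiseux series, with valuation $\mathrm{val}$. For $A\in\mathbb K^{n\times n}$, let $m_X(A)$ be the minor with the first $|X|$ rows and the column set $X$, where $m_\emptyset=1$.

Suppose that all $m_X(A)$ are nonzero, and take $\rho>0$ with $\rho\,|\mathrm{val}\,m_X(A)|\le1/2$ for all $X$. Then
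$$f_A(X)=f_0(X)+\rho\,\mathrm{val}\,m_X(A)$$
is M♮-convex. Indeed, $f_0$ satisfies (3.5) with slack $2$, so $f_A$ satisfies (3.5). The function $f_0$ contributes equally to the three sums in (3.6), so (3.6) follows from the Plücker relation
$$m_{X+i+j}\,m_{X+l}\pm m_{X+i+l}\,m_{X+j}\pm m_{X+j+l}\,m_{X+i}=0 .$$

*Proof of Theorem 2.7.* Put $k=\lfloor n/2\rfloor$, so that $k(n-k)=\lfloor n^2/4\rfloor$. Suppose that the algorithm makes fewer than $k(n-k)$ evaluations on $f_0$. Let $\mathcal X$ consist of the queried sets and the output $X_0$. Then $|\mathcal X|\le k(n-k)$.

Choose $A_0\in\mathbb C^{n\times n}$ with all $m_X(A_0)\neq0$. These minors have valuation zero. Let $W$ be an irreducible component through $A_0$ of
$$\{A\in\mathbb K^{n\times n}\mid m_X(A)=m_X(A_0)\ \ (X\in\mathcal X)\}.$$
By Krull's height theorem, $\dim W\ge n^2-k(n-k)$.

If a matrix agrees with $A_0$ in all minors $m_Y$ with $|Y|=k$, then its first $k$ rows arise from those of $A_0$ by an element of $\mathrm{SL}_k(\mathbb K)$. Such matrices form a variety of dimension
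$$k^2-1+n(n-k)=n^2-k(n-k)-1 .$$
Hence some $m_Y$ with $|Y|=k$ is nonconstant on $W$. By Chevalley's theorem, its image misses only finitely many elements of $\mathbb K$. So there is $A_1\in W$ with $\mathrm{val}\,m_Y(A_1)<0$.

Put $A=A_1+\tau A_0$. Each $m_X(A)$ is a polynomial in $\tau$ with leading coefficient $m_X(A_0)\ne0$. Choose $\tau$ avoiding the roots of these polynomials, with valuation so large that the nonzero minors $m_X(A_1)$ keep their valuations.

Then $f_A$ is M♮-convex and agrees with $f_0$ on $\mathcal X$. The algorithm therefore outputs $X_0$ on $f_A$ as well. But $f_A(Y)<0\le f_A(X_0)$, a contradiction. ∎

## 4 Concluding Remarks

### 4.1 The Remaining Logarithmic Factor

Corollary 2.4 and Theorem 2.5 differ by a factor of order $\log n$. Theorem 2.7 closes this gap for deterministic algorithms with $L=1$, but we have not closed it in general. The factor enters because each stage shrinks about $\log n$ sides, so that none of the $\Theta(n)$ queries spent on it is likely to break it. For parallel rounds, the corresponding factor $\log P$ is necessary by Theorem 2.6 (i).

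### 4.2 Connection with Quasi M-convex Functions

Projections of semi-strictly quasi M-convex functions satisfy an axiom stronger than (SSQM♮); see [14, Section 4.2]. Among other things, it requires the exchange condition with $i=0$ and some $j\in\mathrm{supp}^-(x-y)$ whenever $x(N)<y(N)$. The construction of Theorem 2.2 does not preserve this condition.

**Example 4.1.** Let $B=\{0,1\}^3$, $g(x)=-x(1)/2$, $\theta=0$, and $K=5$. Then $B'=\{x\in B\mid x(1)=1\}$. With the linear function $h(x)=x(2)+x(3)$ we obtain
$$f(1,a,b)=a+b,\qquad f(0,a,b)=5-a-b .$$
For $x=(1,0,0)$, $y=(0,1,1)$, and $j\in\{2,3\}$, we have $f(x+\chi_j)>f(x)$ and $f(y-\chi_j)>f(y)$. ∎

Theorems 2.5 and 2.6 (ii) thus make use of the difference between the two axioms. We do not claim them for the stronger axiom or for M♮-convex functions.

## A Appendix: Proof of Lemma 3.2

The idea is that moving the facets indexed by $J$ outward by $1/2$ multiplies the volume of the set of vectors consistent with the observations by $e^{\Omega(n)}$. Log-concavity then shows that moving them inward by $\varepsilon$ divides it by $e^{\Omega(\varepsilon n)}$. We estimate the volume of a section by the entropy of a product distribution, in the spirit of Barvinok and Hartigan [2]. Norms are Euclidean.

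Choose $\gamma$ so small that, for $q=\lfloor\gamma n\rfloor\ge1$,
$$\binom nq^{1/2}e^q\le e^{\delta n},\qquad(2\pi en/q)^{q/2}\le e^{\delta n}.\tag{A.1}$$
The second inequality implies that a ball of radius $\sqrt n$ in $\mathbb R^q$ has volume at most $e^{\delta n}$.

**Typical observations.** By Gram–Schmidt we may assume that $a_1,\dots,a_q$ are orthonormal in every run. A redundant measurement is replaced by a new one, which only adds information. Let $y\in\mathbb R^q$ be the vector of observations. It determines the matrix $A$ with rows $a_t$ and the affine subspace $E=\{x\in\mathbb R^n\mid Ax=y\}$. Put $v(y)=\mathrm{vol}_{n-q}(E\cap Q)$.

The finitely many possible matrices $A$ partition the space of vectors $y$. Fubini's theorem, applied to each part, shows that $y$ has density $v$ and that, given $y$, the vector $\xi$ is uniform on $E\cap Q$. Since $\|y\|\le\sqrt n$, we have
$$v(y)\ge e^{-2\delta n}\tag{A.2}$$
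except with probability at most $e^{-\delta n}$.

Let $w=\mathbb E[\xi\mid y]\in E$ and $\lambda(t)=-\log(1-2|t|)$. Each $\lambda(\xi(j))$ is exponentially distributed with mean one, so $\mathbb E(1+\lambda(\xi(j)))^2=5$. The function $(1+\lambda)^2$ is convex. Jensen's and Markov's inequalities give
$$\sum_j(1+\lambda(w(j)))^2\le500n\tag{A.3}$$
except with probability at most $1/100$.

Fix $y$ satisfying (A.2) and (A.3). It suffices to show that, given $y$, any pair $(J,\sigma)$ with $|J|\ge n/4$ satisfies (3.4) with probability at most $e^{-\varepsilon n/15}$. By reflection we may assume $\sigma=+1$.

**The centroid is close to the origin.** By the Cauchy–Binet formula, there is a set $I$ of $n-q$ coordinates such that the projection $E\to\mathbb R^I$ has Jacobian at least $\binom nq^{-1/2}$. For $x\in Q$ and $j\notin I$ we have $4w(j)x(j)\le1$. Jensen's inequality and $\int_{-1/2}^{1/2}e^{at}dt\le e^{a^2/24}$ now give
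$$v(y)e^{4\|w\|^2}\le\int_{E\cap Q}e^{4\langle w,x\rangle}dx\le\binom nq^{1/2}e^q\prod_{j\in I}\int_{-1/2}^{1/2}e^{4w(j)t}dt\le e^{\delta n+\|w\|^2}.$$
Together with (A.2), this yields
$$v(y)\le e^{\delta n},\qquad\|w\|^2\le\delta n.\tag{A.4}$$
The inequality $-(1-z)\log(1-z)\le z$ for $0\le z<1$ gives $\lambda(t)\le2|t|(1+\lambda(t))$. By Cauchy–Schwarz, (A.3), and (A.4),
$$\sum_j\lambda(w(j))\le2\sqrt{500\delta}\,n<0.015\,n.\tag{A.5}$$

**Moving the facets outward.** Let $Q(t)$ be the box obtained from $Q$ by replacing the upper bound $\frac12$ with $\frac12+t$ in the coordinates of $J$. Put $F(t)=\mathrm{vol}_{n-q}(E\cap Q(t))$, so that $F(0)=v(y)$.

Take independent random variables $V_j$ as follows. For $j\notin J$, let $V_j$ be uniform on $[-\frac12,\frac12]$; its differential entropy is $0$. For $j\in J$, let $V_j$ have density $\frac89(1-t)$ on $[-\frac12,1]$; its entropy is $\frac12+\log\frac34>\frac15$. All $V_j$ have mean zero. Define a random vector $Z$ by
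$$Z(j)=w(j)+(1-2|w(j)|)V_j .$$
Then $Z\in Q(\frac12)$ and $\mathbb EZ=w$. By (A.5), its entropy satisfies
$$H(Z)\ge|J|/5-\sum_j\lambda(w(j))\ge0.035\,n .$$

For $z\in\mathbb R^q$ put $S(z)=\mathrm{vol}_{n-q}\{x\in Q(\frac12)\mid Ax=z\}$. This function is log-concave by the Brunn–Minkowski inequality, and it vanishes outside the ball of radius $\sqrt n$. Hence $\int_{Q(1/2)}S(Ax)^{-1}dx\le e^{\delta n}$. Gibbs' inequality and then Jensen's inequality give
$$H(Z)\le\delta n+\mathbb E\log S(AZ)\le\delta n+\log S(Aw)=\delta n+\log F(\tfrac12).$$
Using (A.4), we obtain
$$\log F(\tfrac12)-\log F(0)\ge(0.035-2\delta)n\ge n/30 .$$

**Moving the facets inward.** The function $F$ is log-concave, again by the Brunn–Minkowski inequality. Therefore
$$\log F(-\varepsilon)-\log F(0)\le-2\varepsilon\big(\log F(\tfrac12)-\log F(0)\big)\le-\varepsilon n/15 .$$
The conditional probability of (3.4) is $F(-\varepsilon)/F(0)$. A union bound over the named pairs completes the proof. ∎

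## References

[1] E. Balkanski and Y. Singer, A lower bound for parallel submodular minimization, *Proc. STOC*, 2020.

[2] A. Barvinok and J. A. Hartigan, Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes, *Adv. Appl. Math.* 45 (2010).

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[4] M. Brandt, C. Eur, and L. Zhang, Tropical flag varieties, *Adv. Math.* 384 (2021).

[5] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, Improved lower bounds for submodular function minimization, *Proc. FOCS*, 2022.

[6] A. W. M. Dress and W. Wenzel, Valuated matroids, *Adv. Math.* 93 (1992).

[7] R. Farooq and A. Shioura, A note on the equivalence between substitutability and M♮-convexity, *Pacific J. Optim.* 1 (2005).

[8] S. Fujishige and H. Hirai, Compression of M♮-convex functions — flag matroids and valuated permutohedra, *J. Combin. Theory Ser. A* 185 (2022).

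[9] S. Fujishige, F. Kojima, and K. Yokote, A note on ordinally concave functions, arXiv:2406.19697, 2024.

[10] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[11] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.

[12] K. Murota, Discrete convex analysis: a tool for economics and game theory, *J. Mech. Inst. Design* 1 (2016); arXiv:2212.03598.

[13] K. Murota and A. Shioura, Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization, *Discrete Appl. Math.* 131 (2003).

[14] K. Murota and A. Shioura, Note on minimization of quasi M♮-convex functions, arXiv:2305.17849, 2023.

[15] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).

[16] R. Paes Leme, Gross substitutability: an algorithmic survey, *Games Econ. Behav.* 106 (2017).

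[17] H. Reijnierse, A. van Gellekom, and J. A. M. Potters, Verifying gross substitutability, *Econ. Theory* 20 (2002).

[18] A. Shioura, Minimization of an M-convex function, *Discrete Appl. Math.* 84 (1998).

[19] A. Shioura, Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem, *Discrete Appl. Math.* 134 (2004).

[20] A. Tamura, Coordinatewise domain scaling algorithm for M-convex function minimization, *Math. Program.* 102 (2005).

[21] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558, 2026.
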